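# A dimension count and a quotient: A short proof of the biquadratic synthesis condition in data-driven LPV control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhoek, Eising, Dörfler and Tóth characterized, by a *linear matrix inequality* (LMI), when a biquadratic Lyapunov inequality holds at a given scheduling value for all *linear parameter-varying* (LPV) systems compatible with noisy data. They assume affine scheduling dependence, persistently exciting data, and noise confined to a bounded set described by a quadratic matrix inequality. Their proof imports a theorem on linear images of matrix ellipsoids and the matrix S-lemma. We prove the same equivalence without these results, and without invoking the classical S-lemma, Finsler's lemma or Petersen's lemma. A dimension count reduces the problem to two quadratic forms, and the multiplier is the maximum of their quotient. Noise-free data need no separate treatment. A short further argument removes the excitation assumption.

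## I. Introduction

A finite record of noisy measurements rarely determines the system that produced it. In direct data-driven control, one therefore looks for a controller and a Lyapunov function that work for every system compatible with the record. When the noise is bounded by a *quadratic matrix inequality* (QMI), this infinite family of conditions can often be replaced, without loss, by one LMI. For time-invariant systems, this is achieved by the matrix S-lemma [3] and the matrix Finsler's lemma [4], which were unified in [2]. For LPV systems, a scheduling-independent Lyapunov function was used in [5]. The main theorem of [1] allows *biquadratic* Lyapunov functions, which are quadratic in both the state and the scheduling variable.

The proof in [1] delegates the work to two results of [2]. The first, [2, Thm. 3.4], describes the image of the solution set of a QMI under a linear map. It rests on a parametrization of that set by contractions and on a factorization lemma. The second, [2, Cor. 4.13], is a strict matrix S-lemma, which remains the standard tool in recent work such as [11]. It rests on a passage from vectors to matrices, on the classical S-lemma and, when Slater's condition fails, on Finsler's lemma. Related results have been derived from Petersen's lemma [6] and from a non-strict projection lemma [7]. Each of these routes imports a theorem that supplies the multiplier. For the classical S-lemma, the usual proofs in turn use convexity of the joint range of two forms, semidefinite duality with a rank-one argument, or Yuan's lemma; see [8], [9].

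Here we prove the theorem of [1] from a dimension count, the extreme value theorem and one Schur complement. The contributions are as follows.

- **C1.** We give a short, self-contained proof of both directions of [1, Thm. 1] under its original assumptions.
- **C2.** The proof gives a formula for the multiplier, which is the same whether or not Slater's condition holds.
- **C3.** We show that the equivalence remains true without persistency of excitation. The noise must still satisfy the assumed bound.

The closest earlier argument is that of [2, Sec. 4], which also passes to vectors before finding a multiplier. The statement of our Lemma 1 is known from there. Our proof of it uses the classical description of maximal nonnegative subspaces as graphs [10, Ch. 1]. Describing multipliers by quotients of quadratic forms is also classical [10, Ch. 1], and our final step is the variational argument behind Rayleigh's principle. We claim none of these ideas separately. The simplification comes from combining them, with the quotient taken over the cone where the Lyapunov form, less a margin, is *nonpositive*. That cone always has interior points.

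Section II fixes the setting. Sections III and IV express compatibility with the data and the Lyapunov inequality through two quadratic forms. Section V proves the theorem, Section VI works out an example, and Section VII concludes. The Appendix proves C3.

*Notation.* We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and $\succ$, $\succeq$ for the usual orderings on them. The column vector obtained by stacking $a$ on $b$ is $(a,b)$, and $\|\cdot\|$ is the Euclidean norm. For symmetric $\Psi$, we abbreviate $\Psi[v]:=v^\top\Psi v$.

## II. Preliminaries

### A. System definition

As in [1], the data come from an LPV system with affine scheduling dependence,

$$
x_{k+1}=\mathcal A L_{p_k}x_k+Bu_k+w_k,\qquad L_p:=\begin{bmatrix}1\\ p\end{bmatrix}\otimes I_n. \tag{1}
$$

Here $x_k\in\mathbb R^n$ is the state, $u_k\in\mathbb R^{n_u}$ the input, $p_k\in\mathbb P\subset\mathbb R^{n_p}$ the scheduling variable, and $w_k\in\mathbb R^n$ the noise. Put $q:=n(1+n_p)$ and $r:=q+n_u$. We identify a system with the matrix

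$$
Z:=\begin{bmatrix}\mathcal A& B\end{bmatrix}^\top\in\mathbb R^{r\times n}.
$$

The true system and the noise matrix $W_-:=[\,w_0\ \cdots\ w_{N-1}\,]$ are unknown. The available data are

$$
\Phi:=\begin{bmatrix}L_{p_0}x_0&\cdots&L_{p_{N-1}}x_{N-1}\\ u_0&\cdots&u_{N-1}\end{bmatrix},\qquad X_+:=\begin{bmatrix}x_1&\cdots&x_N\end{bmatrix}.
$$

The noise model is given by a known $\Pi\in\mathbb S^{n+N}$, with lower right block $\Pi_{22}\in\mathbb S^N$, through

$$
\begin{bmatrix}I_n\\ W_-^\top\end{bmatrix}^\top\Pi\begin{bmatrix}I_n\\ W_-^\top\end{bmatrix}\succeq0. \tag{2}
$$

### B. Problem statement

We want to decide from $\Phi$, $X_+$ and $\Pi$ whether a given feedback and Lyapunov matrix satisfy the Lyapunov inequality of Section IV for all compatible systems. The following are standing assumptions of [1].

**Assumption 1.** *The true noise satisfies (2), and $\Pi_{22}\prec0$.*

**Assumption 2.** *The data are persistently exciting, that is, $\operatorname{rank}\Phi=r$.*

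In [1], the Schur complement of $\Pi_{22}$ in $\Pi$ is also required to be positive semidefinite. We will not need to use this condition.

## III. Quadratic matrix inequalities and subspaces

For $\Psi\in\mathbb S^{n+r}$, let

$$
\mathcal Z(\Psi):=\left\{Z\in\mathbb R^{r\times n}\ \middle|\ \begin{bmatrix}I_n\\ Z\end{bmatrix}^\top\Psi\begin{bmatrix}I_n\\ Z\end{bmatrix}\succeq0\right\}.
$$

Thus $Z\in\mathcal Z(\Psi)$ exactly when the form $\Psi[\cdot]$ is nonnegative on the *graph* $\{(\xi,Z\xi)\mid\xi\in\mathbb R^n\}$.

### A. Set of compatible systems

A system $Z$ is *compatible* with the data if its residual $X_+-Z^\top\Phi$ satisfies (2) in place of $W_-$. By substitution, the compatible systems form the set $\mathcal Z(\Upsilon)$, where

$$
\Upsilon:=\begin{bmatrix}I_n&X_+\\0&-\Phi\end{bmatrix}\Pi\begin{bmatrix}I_n&X_+\\0&-\Phi\end{bmatrix}^\top. \tag{3}
$$

The true system is compatible, and the lower right block of $\Upsilon$ is $\Upsilon_{22}=\Phi\Pi_{22}\Phi^\top$. Assumptions 1 and 2 therefore give

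$$
\mathcal Z(\Upsilon)\neq\varnothing,\qquad \Upsilon_{22}\prec0. \tag{4}
$$

The proof of the main theorem uses nothing else about $\Upsilon$.

### B. Nonnegative vectors lie on compatible graphs

**Lemma 1.** *Let (4) hold, and let $v=(\xi,y)\in\mathbb R^n\times\mathbb R^r$ satisfy $\Upsilon[v]\ge0$. Then $y=Z\xi$ for some $Z\in\mathcal Z(\Upsilon)$.*

*Proof.* Let $S$ be the graph of some element of $\mathcal Z(\Upsilon)$. If $v\in S$, we are done. Otherwise, the subspace

$$
T:=\mathbb Rv\oplus\{s\in S\mid v^\top\Upsilon s=0\}
$$

has dimension at least $1+(n-1)=n$. On $T$, we have

$$
\Upsilon[tv+s]=t^2\,\Upsilon[v]+\Upsilon[s]\ge0.
$$

Since $\Upsilon_{22}\prec0$, no nonzero vector $(0,y')$ lies in $T$. The projection of $T$ to the first $n$ coordinates is thus injective, and hence bijective. So $T$ is the graph of a matrix $Z$. Nonnegativity on $T$ gives $Z\in\mathcal Z(\Upsilon)$, and $v\in T$ gives $y=Z\xi$. ∎

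## IV. Stability analysis of LPV systems

### A. Controller structure and Lyapunov inequality

Given $F\in\mathbb S^q$ with $F\succ0$ and $G\in\mathbb R^{n_u\times q}$, set $P:=F^{-1}$ and $\mathcal K:=GF^{-1}$. The controller and the biquadratic Lyapunov function of [1] are

$$
u_k=\mathcal KL_{p_k}x_k,\qquad V(x,p)=x^\top L_p^\top PL_px.
$$

The inequality to be certified, at $p=p_{k+1}$, is

$$
F-L_p(\mathcal A+B\mathcal K)F(\mathcal A+B\mathcal K)^\top L_p^\top\succ0. \tag{5}
$$

It says that $F^{-1/2}L_p(\mathcal A+B\mathcal K)F^{1/2}$ has spectral norm less than one. In the undisturbed closed loop, $L_p(\mathcal A+B\mathcal K)$ maps $L_{p_k}x_k$ to $L_{p_{k+1}}x_{k+1}$. Hence (5) makes $V$ decrease whenever $x_k\ne0$.

### B. Two quadratic forms

Fix $p$, and define

$$
M:=\begin{bmatrix}I_q\\ \mathcal K\end{bmatrix}F\begin{bmatrix}I_q\\ \mathcal K\end{bmatrix}^\top=\begin{bmatrix}F\\ G\end{bmatrix}F^{-1}\begin{bmatrix}F\\ G\end{bmatrix}^\top,\qquad
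\Upsilon_p:=\begin{bmatrix}L_p&0\\0&I_r\end{bmatrix}\Upsilon\begin{bmatrix}L_p&0\\0&I_r\end{bmatrix}^\top.
$$

The matrix $M$ is positive semidefinite. It is nonzero, because its leading block is $F$. For $v=(z,y)\in\mathbb R^q\times\mathbb R^r$, let

$$
f(v):=F[z]-M[y],\qquad g(v):=\Upsilon_p[v]=\Upsilon[(L_p^\top z,y)].
$$

The left side of (5) equals $F-L_pZ^\top MZL_p^\top$. Therefore, (5) holds for the system $Z$ if and only if

$$
f(z,ZL_p^\top z)>0\quad\text{for all }z\neq0. \tag{6}
$$

## V. Data-driven LPV controller synthesis

### A. The synthesis condition

We now prove [1, Thm. 1]. The equivalence is shown for each fixed pair $(F,G)$, so it also holds when $F$ and $G$ are decision variables.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $p\in\mathbb P$, a positive definite $F\in\mathbb S^q$, and $G\in\mathbb R^{n_u\times q}$. The following are equivalent.*

*(a) There are $\alpha\ge0$ and $\beta>0$ such that*

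$$
\begin{bmatrix}F-\beta I&0&0&0\\0&0&0&F\\0&0&0&G\\0&F&G^\top&F\end{bmatrix}-\alpha\begin{bmatrix}\Upsilon_p&0\\0&0\end{bmatrix}\succeq0. \tag{7}
$$

*(b) Inequality (5), with $\mathcal K=GF^{-1}$, holds for every $[\,\mathcal A\ \ B\,]^\top\in\mathcal Z(\Upsilon)$.*

*Proof.* For $\beta>0$, write $h(v):=f(v)-\beta\|z\|^2$. Taking the Schur complement of the last diagonal block $F$ shows that (7) is equivalent to

$$
h(v)\ge\alpha g(v)\quad\text{for all }v\in\mathbb R^{q+r}. \tag{8}
$$

*(a) ⇒ (b).* Let $Z\in\mathcal Z(\Upsilon)$, $z\neq0$ and $v=(z,ZL_p^\top z)$. Then $g(v)\ge0$, so (8) gives $f(v)\ge\beta\|z\|^2>0$. This is (6).

*(b) ⇒ (a).* We first choose $\beta$. Let $v=(z,y)$ be a unit vector with $g(v)\ge0$. By Lemma 1, $y=ZL_p^\top z$ for some $Z\in\mathcal Z(\Upsilon)$. In particular, $z\ne0$, and (6) gives $f(v)>0$. These unit vectors form a compact set, so there is $\beta>0$ such that $f>\beta$, and hence $h>0$, on all of them. Equivalently,

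$$
g<0\quad\text{on the compact set}\quad C:=\{v\mid\|v\|=1,\ h(v)\le0\}.
$$

Next we choose $\alpha$. Since $h(0,y)=-M[y]$ and $0\ne M\succeq0$, the form $h$ is negative somewhere on $C$. Thus

$$
\alpha:=\max_{v\in C}\frac{h(v)}{g(v)} \tag{9}
$$

exists and is positive. Let $v_*$ be a maximizer, and put $d:=h-\alpha g$. Then $d(v_*)=0$ and $h(v_*)=\alpha g(v_*)<0$. Because $g<0$ on $C$, (9) gives $d\ge0$ on $C$. By homogeneity, $d\ge0$ wherever $h\le0$.

Finally, let $v$ be arbitrary. For small $t>0$, we have $h(v_*\pm tv)<0$. The parallelogram identity and $d(v_*)=0$ then give

$$
2t^2d(v)=d(v_*+tv)+d(v_*-tv)\ge0.
$$

This proves (8). ∎

**Remark 1 (On Slater's condition).** The usual S-lemma asks for a vector with $g(v)>0$. For exact data, modeled by $\Pi=\operatorname{blkdiag}(0,-I)$, there is none, which is why Finsler's lemma enters in [2], [4]. The proof above needs only a vector with $h(v)<0$, and $F\succ0$ always provides one.

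**Remark 2 (On the steps that disappear).** Lemma 1 is applied to the single vector $(L_p^\top z,y)$. The image set $\mathcal Z(\Upsilon)L_p^\top$ is therefore never described, and neither [1, Prop. 1] nor the parametrization behind it is needed. The lemma starts from any compatible system, so it requires no center, square root or pseudoinverse. The multiplier (9) is verified by one identity, in place of a separation or duality argument.

Persistency of excitation enters the proof in [1] through [2, Thm. 3.4]. It is not needed for the conclusion.

**Proposition 1.** *Theorem 1 holds under Assumption 1 alone.*

The proof, a reduction to (4), is in the Appendix.

### B. Computational approach

For polytopic scheduling sets, we recover the vertex test of [1, Cor. 1], which we state together with its converse.

**Corollary 1.** *Let Assumption 1 hold, let $\mathbb P$ be the convex hull of $\mathtt p^1,\dots,\mathtt p^{n_v}$, and fix $F\succ0$ and $G$. Then (5) holds for all compatible systems and all $p\in\mathbb P$ if and only if, for each $i$, (7) holds at $p=\mathtt p^i$ with some $\alpha_i\ge0$ and $\beta_i>0$.*

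*Proof.* For fixed $z$ and $Z$, the function $p\mapsto F[z]-M[ZL_p^\top z]$ is concave, since $M\succeq0$ and $L_p$ is affine in $p$. It is thus positive on $\mathbb P$ exactly when it is positive at the vertices. Now use (6), and apply Proposition 1 at each vertex. ∎

**Remark 3 (General remarks).**

1. For the chosen $\beta$, (9) is the smallest feasible multiplier. Indeed, any feasible $\alpha'$ satisfies $h(v_*)\ge\alpha'g(v_*)$ with $g(v_*)<0$, so $\alpha'\ge\alpha$.
2. Taking $n_p=0$ proves the corresponding quadratic stabilization condition for time-invariant systems under Assumption 1.
3. As in [1], the equivalence concerns the matrix inequality (5), which is a sufficient condition for the decrease of $V$.

## VI. Example

We illustrate (9) on a case that can be solved by hand. Run the scalar system $x_{k+1}=(1-p_k)x_k+u_k$ without noise from $x_0=1$, with $(p_0,p_1,p_2)=(1,0,-1)$ and $(u_0,u_1,u_2)=(0,1,0)$. The true system is $Z_0=(1,-1,1)$, and

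$$
X_+=\begin{bmatrix}0&1&2\end{bmatrix},\qquad R:=\Phi\Phi^\top=\operatorname{diag}(2,2,1).
$$

Take the noise model $\Pi=\operatorname{blkdiag}(\omega,-I_3)$ with $\omega\ge0$, and let $F=I_2$ and $G=[\,-1\ \ 1\,]$. Then $M=D^\top D$ with $D=[\,I_2\ \ G^\top]$, and $DZ_0=0$. In terms of $\delta:=y-Z_0L_p^\top z$,

$$
h=(1-\beta)\|z\|^2-\|D\delta\|^2,\qquad g=\omega\,(L_p^\top z)^2-R[\delta].
$$

The maximum of $\|D\delta\|^2/R[\delta]$ is the largest eigenvalue of $DR^{-1}D^\top$, which is $5/2$. Hence (8) holds exactly when

$$
\alpha\ge5/2\qquad\text{and}\qquad\beta+\alpha\omega(1+p^2)\le1.
$$

So (a) is equivalent to $\omega(1+p^2)<2/5$.

To check (b) directly, note that the compatible systems are $Z_0+\delta$ with $R[\delta]\le\omega$. For them, (5) reads $I_2-\|D\delta\|^2L_pL_p^\top\succ0$, which gives the same threshold.

For $\omega=0$, the form $g$ is nowhere positive, so Slater's condition fails. Nevertheless, for every $0<\beta<1$, formula (9) returns the smallest multiplier, $\alpha=5/2$.

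## VII. Conclusions

We have given an elementary proof that the LMI of [1] exactly characterizes the biquadratic Lyapunov inequality over all compatible systems. A dimension count places every nonnegative vector of the data form on the graph of a compatible system. Maximizing a quotient then yields a quadratic form that has a local minimum with value zero, and is therefore nonnegative everywhere. Under the same noise assumption, the equivalence extends to data that are not persistently exciting.

## Appendix

We prove Proposition 1. The observation that unexcited directions must lie in $\ker M$ is taken from the proof of [3, Thm. 13].

*Proof.* Neither the equivalence of (7) and (8) nor the implication (a) ⇒ (b) used Assumption 2. Suppose that (b) holds, and let $Z_0\in\mathcal Z(\Upsilon)$ be the true system. By (3),

$$
\Upsilon[(\xi,y)]=\Pi[(\xi,\ X_+^\top\xi-\Phi^\top y)],
$$

which is unchanged when a vector $\eta\in\ker\Phi^\top$ is added to $y$. Write $e_1$ for the first standard basis vector of the appropriate size. Then $Z_0+t\eta e_1^\top\in\mathcal Z(\Upsilon)$ for all $t\in\mathbb R$. Since $L_p^\top e_1=e_1$, condition (6) with $z=e_1$ gives

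$$
M[Z_0e_1+t\eta]<F[e_1]\quad\text{for all }t\in\mathbb R.
$$

As $M\succeq0$, this forces $M[\eta]=0$, and hence $M\eta=0$.

Let $E$ be the orthogonal projector onto $\ker\Phi^\top$. We have shown that $f$ and $g$ are unchanged when $y$ is replaced by $(I-E)y$. Put $\widetilde\Upsilon:=\Upsilon-\operatorname{blkdiag}(0,E)$. Then

$$
\widetilde\Upsilon_{22}=\Phi\Pi_{22}\Phi^\top-E\prec0,\qquad (I-E)Z_0\in\mathcal Z(\widetilde\Upsilon)\subseteq\mathcal Z(\Upsilon).
$$

So $\widetilde\Upsilon$ satisfies both (4) and (b). The proof of Theorem 1, applied to $\widetilde\Upsilon$, gives $\alpha,\beta>0$ such that

$$
f(z,y)-\beta\|z\|^2\ \ge\ \alpha\big(g(z,y)-\|Ey\|^2\big)\quad\text{for all }z,y.
$$

Replacing $y$ by $(I-E)y$ removes the term $\|Ey\|^2$ and changes nothing else. This gives (8), and hence (a). ∎
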